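\documentclass[aps,physrev,twocolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\smallskip\noindent\textbf{Proof~}}{\hfill$\blacksquare$\par}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A Fair-Coin Proof of Simultaneous Estimation of Quantum State Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The moments $\tr(\rho^2),\dots,\tr(\rho^k)$ of an $m$-qubit state give access to its spectrum and its R\'enyi entropies. Shi \emph{et al.} showed that one circuit of width $2m+1$ and depth $\cO(k)$ estimates all of them to error $\varepsilon$ from $\cO(k\log k/\varepsilon^2)$ copies. Existing proofs either expand the circuit into permutations or solve a recursion for a signed operator. In this work, we give a proof that examines a single SWAP test on two orthogonal vectors. Regard each copy as a random eigenvector of $\rho$. The circuit outputs $+1$ until the first eigenvector that differs from its predecessors, and there it outputs an independent fair coin. The mean of a product of outputs is therefore a collision probability, which is a moment. Furthermore, a separate argument based on the same picture shows that averaging over windows of the output lowers the sample complexity to the optimal $\cO(k/\varepsilon^2)$, with the same width and order of depth.
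\end{abstract}

\maketitle

\section{Introduction}

The moments $\tr(\rho^j)$ are among the most useful nonlinear properties of a quantum state. They determine its integer R\'enyi entropies, they are the data of entanglement spectroscopy~\cite{johri}, and their linear combinations are the polynomial functionals $f(\rho)=\sum_{j=1}^k\alpha_j\tr(\rho^j)$. Applications usually need all orders up to some $k$, and both qubits and copies of $\rho$ are scarce.

Several methods address these costs. The generalized SWAP test~\cite{ekert} estimates one moment from a controlled cyclic shift, and qubit reset fits that test on $2m+1$ qubits~\cite{yirka}. Chen, Wang, Yu and Zhang~\cite{chen} constructed commuting observables that give all orders up to $k$ from $\cO(k\log k/\varepsilon^2)$ copies, and proved that $\Omega(k/\varepsilon^2)$ copies are necessary. Zhang \emph{et al.}~\cite{zhang} obtained all orders from parities of the outcomes of a chain of SWAP tests on $k$ registers.

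Shi, Jiang, Wu, Xie, Yao and Wang~\cite{shi} achieved both savings at once. Their main theorem gives $\cO(k\log k/\varepsilon^2)$ copies with $2m+1$ qubits and depth $\cO(k)$. Its proof unrolls the circuit and evaluates products of transpositions. The simplest earlier proof that we know is a special case of the analysis of partial-transpose moments by Huang, Wang, Yuan and Zhang~\cite{huang}. It follows an outcome-weighted operator through the rounds and identifies it with a power of $\rho$ by induction.

In this work, we keep the circuit of Ref.~\cite{shi} and analyze it by an elementary probabilistic argument. Our results are as follows.
\begin{itemize}
\item We prove the main theorem of Ref.~\cite{shi} in full (Theorem~\ref{thm:main}). The only quantum calculation is that, for orthogonal $\ket a$ and $\ket b$, the vectors $\ket{ab}+\ket{ba}$ and $\ket{ab}-\ket{ba}$ have the same reduced state. The whole proof is Appendix~\ref{app:main}.
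\item As a further use of the idea, we remove the factor $\log k$ by doubling the length of a run and changing the post-processing (Theorem~\ref{thm:opt}). This matches the lower bound of Ref.~\cite{chen} and is, to our knowledge, new. The saving carries over to polynomial functionals (Corollary~\ref{cor:poly}). Theorem~\ref{thm:main} does not depend on this part.
\end{itemize}

\section{Preliminaries}

In this section we recall the SWAP test and the classical meaning of a moment, fix how resources are counted, and describe the earlier proofs.

\subsection{SWAP Test}

The SWAP test~\cite{buhrman} prepares an ancilla in $\ket+$, uses it to control a swap of two registers (a CSWAP gate), and measures it in the $X$ basis with outcome $\pm1$. Before the measurement, an input $\ket{ab}=\ket a\ket b$ has become
\begin{equation}\label{eq:swap}
\ket{+}\,\frac{\ket{ab}+\ket{ba}}2+\ket{-}\,\frac{\ket{ab}-\ket{ba}}2 .
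\end{equation}
The state left in one register by this test is well known from work on purification; see, e.g., Ref.~\cite{childs}. We need it only for equal or orthogonal inputs, where it can be read off from Eq.~\eqref{eq:swap}.

\subsection{Moments as Collision Probabilities}

Write $\rho=\sum_a\lambda_a\proj a$ in an orthonormal eigenbasis. A copy of $\rho$ is the state $\ket a$ with a random \emph{label} $a$, drawn with probability $\lambda_a$. The probability that $j$ independent labels all agree is $\sum_a\lambda_a^j=\tr(\rho^j)$. This interpretation is standard, and counting collisions is the usual way to estimate integer R\'enyi entropies classically~\cite{acharya}. The eigenbasis appears only in our analysis, and the circuit does not need to know it.

We also use Hoeffding's inequality~\cite{hoeffding}: the average of $n$ independent $\pm1$ variables differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$.

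\subsection{Qubit Reset and Resource Counting}

We count resources as in Ref.~\cite{shi}. Mid-circuit measurement and reset are allowed, and loading a copy of $\rho$ is one step. A CSWAP of two $m$-qubit registers, which consists of $m$ Fredkin gates, counts as one gate. Depth refers to one run, while copies are counted over all runs. We assume $k\ge2$ and $0<\varepsilon\le1$, since the other cases are trivial.

\subsection{Earlier Proofs and the Lower Bound}

In every proof, the task is to show that a product of $j$ consecutive outcomes $x_t$ has mean $\tr(\rho^{j+1})$. References~\cite{zhang,shi} expand this mean into traces of products of swaps against $\rho^{\otimes k}$. They then determine the resulting permutations and apply the trace formula for a cycle.

The argument of Ref.~\cite[Sec.~4.3]{huang}, with the transposed subsystem taken to be trivial, runs as follows. Let $\Omega_t$ be the state of the stored register averaged with weight $x_1\cdots x_t$, and let $S$ be the swap. Subtracting the two measurement branches gives
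\[
\Omega_{t+1}=\tfrac12\tr_2\bigl[S(\Omega_t\otimes\rho)+(\Omega_t\otimes\rho)S\bigr].
\]
A computation with matrix elements turns the partial traces into matrix products. Induction gives $\Omega_t=\rho^{t+1}$, and a trace gives the mean. Each step of this recursion is the anticommutator construction of Holmes \emph{et al.}~\cite{holmes} for weighted states.

For the converse, Ref.~\cite[Theorem~1.2]{chen} shows that estimating $\tr(\rho^k)$ alone to a sufficiently small error $\varepsilon$ takes $\Omega(k/\varepsilon^2)$ copies in the worst case. We use this only to conclude that Theorem~\ref{thm:opt} is optimal.

\section{Main Results}

\subsection{Simultaneous moment estimation from one fair coin}

Algorithm~\ref{alg:run} is the circuit of Ref.~\cite{shi}. It acts on two $m$-qubit registers $B_1,B_2$ and one ancilla $A$. A run of $L$ rounds has depth $\cO(L)$ and consumes $L+1$ copies.

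\begin{algorithm}[htbp]
\KwData{$L+1$ copies of $\rho$.}
\KwResult{signs $x_1,\dots,x_L\in\{+1,-1\}$.}
Load a copy of $\rho$ into $B_1$.\\
\For{$t=1$ to $L$}{
Load a fresh copy of $\rho$ into $B_2$.\\
Apply the SWAP test to $B_1,B_2$ with ancilla $A$, and record the outcome $x_t$.\\
Reset $A$ and $B_2$.
}
\caption{One run with $L$ rounds~\cite{shi}.}
\label{alg:run}
\end{algorithm}

\begin{theorem}[Simultaneous moment estimation~\cite{shi}]\label{thm:main}
There is a circuit of width $2m+1$ and depth $\cO(k)$ with the following property. For every $m$-qubit state $\rho$, repeated runs on a total of $\cO(k\log k/\varepsilon^2)$ copies give estimates of $\tr(\rho^2),\dots,\tr(\rho^k)$ that, with probability at least $2/3$, all have additive error at most $\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is that the circuit tests whether the labels agree. While they do, every outcome is $+1$. At the first mismatch the outcome is a fair coin, and $B_1$ keeps no information about how the coin fell. Every product containing that coin has mean zero, so the later rounds need no analysis.

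Table~\ref{tab:proofs} compares this with the earlier proofs. The argument needs no weighted operators, no trace identity for the swap, and no recursion. The final appeal to Hoeffding's inequality is the same as in Refs.~\cite{zhang,shi,huang}.

\begin{table*}[t]
\caption{Ways of showing that a product of $j$ consecutive outcomes has mean $\tr(\rho^{j+1})$.}
\label{tab:proofs}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Proof & Object studied & Algebraic input & Passage to order $j$\\
\midrule
Permutations~\cite{zhang,shi} & Operators on $k$ copies & Trace formula for cycles & Expand products of swaps\\
Recursion~\cite{huang,holmes} & Signed operator on $B_1$ & Partial trace of $S(\Omega\otimes\rho)$ & Induct through every round\\
\textbf{This work} & Two eigenvectors & $\langle a|b\rangle=0$ & Stop at the first mismatch\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Optimal sample complexity from sliding windows}

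Theorem~\ref{thm:main} uses only products that start in the first round, but any window of $j$ consecutive outcomes has the same mean. We therefore take $L=2k-2$ rounds and compute
\begin{equation}\label{eq:R}
R_j=\frac1k\sum_{s=1}^{k}x_sx_{s+1}\cdots x_{s+j-1},\qquad 1\le j<k.
\end{equation}
This is a sample autocorrelation of the running parity $x_1\cdots x_t$. Let $\overline R_j$ be the average of $R_j$ over $n$ independent runs.

\begin{theorem}[Sample-optimal moment estimation]\label{thm:opt}
For every $m$-qubit state $\rho$, each $\overline R_j$ is an unbiased estimator of $\tr(\rho^{j+1})$, and
\[
\EE\max_{1\le j<k}\bigl|\overline R_j-\tr(\rho^{j+1})\bigr|^2\le\frac{10}{n}.
\]
Hence Theorem~\ref{thm:main} holds with $(2k-1)\lceil30/\varepsilon^2\rceil=\cO(k/\varepsilon^2)$ copies.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. If mismatches are frequent, the sequence $R_j$ is small. If they are rare, it varies slowly with $j$. The maximal error is controlled by the product of size and variation, and the mismatch rate cancels in that product.

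\subsection{Polynomial functionals of a quantum state}

A uniform bound on the errors of the moments controls all their linear combinations at once.

\begin{corollary}[Simultaneous polynomial estimation]\label{cor:poly}
Let $F\ge\varepsilon$. With width $2m+1$, depth $\cO(k)$ and $\cO(kF^2/\varepsilon^2)$ copies, one can estimate every functional $f(\rho)=\sum_{j=1}^k\alpha_j\tr(\rho^j)$ with $\sum_j|\alpha_j|\le F$ so that, with probability at least $2/3$, all errors are at most $\varepsilon$.
\end{corollary}

The proof is in Appendix~\ref{app:poly}. For a list of $n_f$ functionals, this removes the factor $\log\min\{k,n_f\}$ from Corollary~3 of Ref.~\cite{shi}.

\section{Conclusions and discussions}

We have shown that the moment circuit of Ref.~\cite{shi} is a classical equality test that reports a mismatch by tossing a coin. The first such coin proves the main theorem of that paper. Keeping track of all of them shows that the sample complexity of the first $k$ moments is $\Theta(k/\varepsilon^2)$ for small $\varepsilon$, and that $2m+1$ qubits suffice to attain it.

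The argument relies on all inputs sharing an eigenbasis. This is automatic for copies of one state. For noncommuting inputs, or swaps of subsystems, the operator methods of Refs.~\cite{holmes,huang} remain more general. We have not determined whether the logarithm can also be removed for observable-weighted moments $\tr(O\rho^j)$~\cite{chen,shi} or for partial-transpose moments~\cite{huang}.

\onecolumngrid
\appendix

\section{Details of the proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main} (restated).} \emph{Width $2m+1$, depth $\cO(k)$ and $\cO(k\log k/\varepsilon^2)$ copies suffice to estimate all of $\tr(\rho^2),\dots,\tr(\rho^k)$ within $\varepsilon$, with probability at least $2/3$.}

\begin{proof}
Run Algorithm~\ref{alg:run} with $k-1$ rounds. By linearity, we may take the copies to be eigenvectors $\ket{a_0},\dots,\ket{a_{k-1}}$ with independent labels of law $(\lambda_a)$. Fix $1\le j<k$ and condition on the labels.

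By Eq.~\eqref{eq:swap}, a test on $\ket{aa}$ returns $+1$ and changes nothing. So if $a_0=\dots=a_j$, then $x_1\cdots x_j=1$.

Otherwise, let $t\le j$ be the first index with $a_t\ne a_0$. The earlier outcomes are $+1$, and round $t$ acts on $\ket{a_0a_t}$. Since $\ket{a_0}$ and $\ket{a_t}$ are orthogonal, Eq.~\eqref{eq:swap} shows that $x_t$ is a fair sign and that, for either value of $x_t$, register $B_1$ is left in the state $\frac12(\proj{a_0}+\proj{a_t})$. Only $B_1$ survives the round, so $x_t$ is independent of the later outcomes. Thus $x_1\cdots x_j$ has conditional mean zero.

Averaging over the labels gives
\[
\EE[x_1\cdots x_j]=\PP(a_0=\dots=a_j)=\sum_a\lambda_a^{j+1}=\tr(\rho^{j+1}).
\]
Now average each of these $k-1$ products over the same $n=\lceil2\ln(6k)/\varepsilon^2\rceil$ independent runs. By Hoeffding's inequality and the union bound, some average is off by more than $\varepsilon$ with probability at most $2ke^{-n\varepsilon^2/2}\le1/3$. Each run has width $2m+1$ and depth $\cO(k)$, and the runs use $kn=\cO(k\log k/\varepsilon^2)$ copies.
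\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\noindent\textbf{Theorem~\ref{thm:opt} (restated).} \emph{The errors $e_j=\overline R_j-\tr(\rho^{j+1})$ satisfy $\EE e_j=0$ and $\EE\max_{1\le j<k}e_j^2\le10/n$. Hence $(2k-1)\lceil30/\varepsilon^2\rceil$ copies suffice in Theorem~\ref{thm:main}.}

\begin{proof}
If $\rho$ is pure, every outcome is $+1$ and every error is zero. So assume that $q:=\lambda_{\max}^2<1$, where $\lambda_{\max}$ is the largest eigenvalue of $\rho$. For a set $T$ of rounds write $x_T=\prod_{t\in T}x_t$, and let $[s,s+j)=\{s,\dots,s+j-1\}$. Put $R_0=1$ and $e_0=0$.

\medskip\noindent\emph{The law of the outcomes.}
Suppose that $B_1$ holds the eigenvector $\ket b$ and the fresh copy is $\ket a$. By Eq.~\eqref{eq:swap}, if $a=b$, the outcome is $+1$ and $B_1$ is unchanged. If $a\ne b$, each outcome leaves $B_1$ in the unnormalized state $\frac14(\proj a+\proj b)$. By linearity, the outcomes of a run therefore have the same law as in the following classical process. Draw independent labels $b_0,a_1,\dots,a_{2k-2}$ of law $(\lambda_a)$. Let $b_t$ be $b_{t-1}$ or $a_t$ according to an independent fair coin, and let
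\[
D=\{t:a_t\ne b_{t-1}\}
\]
be the set of mismatches. Set $x_t=1$ for $t\notin D$, and take the $x_t$ with $t\in D$ to be fresh independent fair signs.

It follows that $\EE x_T=\PP(T\cap D=\varnothing)$. Given the past, each round is a match with probability at most $\lambda_{\max}$, so
\begin{equation}\label{eq:decay}
\EE x_T\le q^{|T|/2}.
\end{equation}
Each $b_t$ has law $(\lambda_a)$ and is independent of $a_{t+1},a_{t+2},\dots$. The window $[s,s+j)$ avoids $D$ exactly when $b_{s-1}=a_s=\dots=a_{s+j-1}$, which has probability $\tr(\rho^{j+1})$. This proves $\EE e_j=0$. The same computation for a single round gives
\begin{equation}\label{eq:count}
\EE|D|=(2k-2)\bigl(1-\tr(\rho^2)\bigr)\le2k(1-q).
\end{equation}

\medskip\noindent\emph{The size of $R_j$.}
The symmetric difference of $[s,s+j)$ and $[t,t+j)$ has $2\min\{j,|s-t|\}$ elements. Since the signs square to $1$, Eq.~\eqref{eq:decay} gives
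\[
\EE R_j^2\le\frac1{k^2}\sum_{s,t=1}^k\bigl(q^j+q^{|s-t|}\bigr)\le q^j+\frac{2}{k(1-q)}.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:size}
\sum_{j=1}^{k-1}\EE R_j^2\le\frac3{1-q}.
\end{equation}

\medskip\noindent\emph{The variation of $R_j$.}
Let $W_{s,j}=x_{[s,s+j)}(1-x_{s+j})$, so that $R_j-R_{j+1}=\frac1k\sum_{s=1}^kW_{s,j}$. Then
\[
k^2\sum_{j=0}^{k-2}(R_j-R_{j+1})^2=\sum_{j}\sum_s W_{s,j}^2+2\sum_j\sum_{s<t}W_{s,j}W_{t,j}.
\]
Condition on $D$. The term $W_{s,j}^2$ has mean $2$ if $s+j\in D$ and vanishes otherwise. So the first sum has mean at most $2k|D|$.

For a term with $s<t$, put $u=s+j$ and $v=t+j$. Its mean is at most $\EE[(1-x_u)(1-x_v)\mid D]\le1$, and it vanishes unless $u,v\in D$. Every $x_r$ with $\max\{t,u+1\}\le r<v$ occurs exactly once in $W_{s,j}W_{t,j}$, as a factor. The mean is therefore zero if any such $r$ lies in $D$. Thus a nonzero mean forces $v$ to be the first element of $D$ that is at least $\max\{t,u+1\}$. In that case the pair $(u,t)\in D\times\{1,\dots,k\}$ determines $v$, and hence also $j=v-t$ and $s=u-j$. So at most $k|D|$ of these terms have nonzero mean.

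The right-hand side thus has conditional mean at most $4k|D|$, and Eq.~\eqref{eq:count} gives
\begin{equation}\label{eq:var}
\sum_{j=0}^{k-2}\EE(R_j-R_{j+1})^2\le\frac{4\,\EE|D|}{k}\le8(1-q).
\end{equation}

\medskip\noindent\emph{The maximal error.}
The runs are independent and the estimators are unbiased, so
\[
\EE e_j^2\le\frac1n\EE R_j^2,\qquad \EE(e_{j+1}-e_j)^2\le\frac1n\EE(R_{j+1}-R_j)^2.
\]
We finish with the standard argument behind Agmon's inequality. Since $e_0=0$, telescoping gives
\[
\max_je_j^2\le\sum_{j=0}^{k-2}|e_{j+1}-e_j|\,|e_{j+1}+e_j|.
\]
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:size} and~\eqref{eq:var},
\[
\EE\max_je_j^2\le\Biggl(\sum_{j=0}^{k-2}\EE(e_{j+1}-e_j)^2\Biggr)^{1/2}\Biggl(4\sum_{j=1}^{k-1}\EE e_j^2\Biggr)^{1/2}\le\frac{\sqrt{96}}{n}\le\frac{10}{n}.
\]
For $n=\lceil30/\varepsilon^2\rceil$, Markov's inequality gives $\PP(\max_j|e_j|>\varepsilon)\le1/3$. Each run has width $2m+1$ and depth $\cO(k)$, and uses $2k-1$ copies.
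\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

\noindent\textbf{Corollary~\ref{cor:poly} (restated).} \emph{For $F\ge\varepsilon$, the same circuit and $\cO(kF^2/\varepsilon^2)$ copies suffice to estimate all $f(\rho)=\sum_{j=1}^k\alpha_j\tr(\rho^j)$ with $\sum_j|\alpha_j|\le F$ within $\varepsilon$, with probability at least $2/3$.}

\begin{proof}
Apply Theorem~\ref{thm:opt} with accuracy $\varepsilon/F$, and estimate $f(\rho)$ by $\alpha_1+\sum_{j=2}^k\alpha_j\overline R_{j-1}$. With probability at least $2/3$, every moment has error at most $\varepsilon/F$. On that event, every such $f$ has error at most $\sum_j|\alpha_j|\,\varepsilon/F\le\varepsilon$.
\end{proof}

\end{document}
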